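# Global Convergence of the Proximal Distance Algorithm to the Sparse Maximum Likelihood Covariance Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the proximal distance algorithm of Xu and Lange finds the best sparse covariance matrix. Its existing guarantee requires a nonsingular sample covariance and an exact line search, and concludes that limit points are stationary. We prove convergence to the global optimum for Gaussian samples from a well-conditioned covariance matrix with $K$ nonzero off-diagonal pairs, under a lower bound on the signal. With high probability, the iterates converge to the unique maximizer of the likelihood over all positive definite matrices with at most $K$ such pairs. Step-halving may replace the line search, and the sample covariance may be singular. When the rows have boundedly many nonzero entries, the result holds for signals of the optimal order $\sqrt{\ln p/n}$ and sample sizes $n\ge\min\{p,(1+\epsilon)K\}$. No maximizer exists when $n<\min\{p,K+1\}$. For $n\ge p$ and a polynomially large fixed penalty, the iterates converge linearly to the global minimizer of the penalized objective. The proof rests on a growth inequality valid on the entire non-convex constraint set.

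## 1 Introduction

Estimating a sparse covariance matrix by maximum likelihood is difficult for two reasons. There are exponentially many candidate zero patterns, and the likelihood can have several local maxima even within one pattern (Chaudhuri et al., 2007). Xu and Lange (2022) penalize the squared distance to the sparsity set and minimize the result by a proximal distance algorithm. Their Theorem 1 assumes a fixed penalty, a nonsingular sample covariance and an exact line search. It shows that the iterates are bounded and positive definite, and that their limit points are stationary. As they point out, it leaves global optimality open.

General results on proximal distance algorithms give convergence of the whole sequence, sometimes at a linear rate (Keys et al., 2019; Landeros et al., 2022). For non-convex constraints, the limit is again only known to be stationary.

The statistical literature has a similar gap. Lam and Fan (2009) show that some local minimizer of a penalized likelihood is consistent and sparse. Das et al. (2026) extend this to general losses when $K\ln p/n\to0$, and reach a global optimum in the limit of many random restarts. For a known linear model, Zwiernik et al. (2017) give conditions under which hill climbing finds the global maximum. They use the region $\Sigma\prec2S$, where $S$ is the sample covariance and the log-likelihood is concave. In large dimensions, this region contains the true covariance only if $n/p$ is at least about $11.66$. Yet for a known pattern the likelihood is bounded as soon as $n$ reaches the size of the largest connected component (Drton et al., 2019). Global optima of $\ell_0$ criteria are better understood in regression (Zhang and Zhang, 2012) and in directed graphical models (van de Geer and Bühlmann, 2013), where each pattern is fitted by least squares.

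In the current paper, we show that the algorithm of Xu and Lange reaches the global optimum over all patterns, at sample sizes down to essentially the threshold for its existence. It is well known that thresholding $S$ identifies a sufficiently strong pattern (Rothman et al., 2009). What is new is that no other sparse matrix, however ill conditioned, has a higher likelihood than the local fit on that pattern, and that the iterates retain the pattern and reach this fit. We place no eigenvalue constraint on the estimate and no incoherence condition on the truth.

## 2 Background and penalized formulation

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma_*)$ vectors and let $S=n^{-1}\sum_iX_iX_i^T$. Let $\mathcal C$ be the set of symmetric matrices with at most $K$ nonzero entries above the diagonal. The loss and the penalized objective are
$$f(\Sigma)=\ln\det\Sigma+\operatorname{tr}(\Sigma^{-1}S),\qquad h_\rho(\Sigma)=f(\Sigma)+\frac\rho2\operatorname{dist}(\Sigma,\mathcal C)^2 .$$
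Both are $+\infty$ outside the positive definite cone. Distance is measured in the Frobenius norm $\|\cdot\|_F$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\max}$ for the largest modulus of an entry. The projection $P_{\mathcal C}$ retains the diagonal and the $K$ off-diagonal pairs of largest modulus.

Given penalties $\rho_k$, the algorithm sets
$$\Sigma_{k+1}=\Sigma_k+\eta_kv_k,\qquad v_k=-(\mathcal F_k+\rho_k)^{-1}g_k,\qquad g_k=\nabla f(\Sigma_k)+\rho_k\{\Sigma_k-P_{\mathcal C}(\Sigma_k)\},\tag{1}$$
where $\mathcal F_k(U)=\Sigma_k^{-1}U\Sigma_k^{-1}$. We allow both step rules considered by Xu and Lange. Exact line search minimizes $h_{\rho_k}$ over $\eta\in[0,1]$. Step-halving takes the first $\eta\in\{1,1/2,1/4,\dots\}$ that decreases $h_{\rho_k}$. If $v_k=0$, the iterate does not move.

## 3 Global Optimality for Sparse Covariance Estimation

### 3.1 The Sampling Model

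The graph of a symmetric matrix joins $i\ne l$ when entry $(i,l)$ is nonzero. Suppose that the graph $E$ of $\Sigma_*$ has $K\ge1$ edges and maximum degree $d$, and that the eigenvalues of $\Sigma_*$ lie in $[1/\kappa,\kappa]$. Define the signal strength and the effective sample size by
$$\beta=\min\Big\{\frac1d,\ \min_{\{i,l\}\in E}|(\Sigma_*)_{il}|\Big\},\qquad \nu=\begin{cases}n,&n\ge p,\\ n-K,&n<p.\end{cases}$$
Fix an error probability $\alpha\in(0,1/2]$, and put $L=\ln(p/\alpha)$ and $\lambda=\sqrt{L/n}$. Our one condition relating these quantities is
$$\nu\beta^2\ge C_0\,d^3L .\tag{2}$$
Throughout, $C_0$, $C$ and $c$ are positive constants depending only on $\kappa$, and $C_0$ is sufficiently large.

If $d$ is bounded and $n\ge\min\{p,(1+\epsilon)K\}$ for a fixed $\epsilon>0$, condition (2) asks only that $\beta$ exceed a constant multiple of $\lambda$. It covers tridiagonal matrices with $n=p$, where $S$ is nearly singular and $K\ln p/n\to\infty$. It also covers $K=n/2$ with $p$ exponentially large in $n$ and $\beta$ constant.

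### 3.2 Growth of the Loss on the Sparsity Set

The loss grows only logarithmically at infinity, so it cannot dominate a squared distance. We therefore use the truncated quantity
$$b(\Delta)=\sum_i\min\{\sigma_i(\Delta)^2,1\},$$
where the $\sigma_i$ are singular values. It equals $\|\Delta\|_F^2$ whenever $\|\Delta\|\le1$.

**Proposition 1.** *Under (2), with probability at least $1-\alpha$ there is a matrix $\widehat\Sigma\succ0$ with graph $E$ such that*
$$f(\Sigma)-f(\widehat\Sigma)\ge c\,b(\Sigma-\widehat\Sigma)\qquad\text{for every }\Sigma\in\mathcal C .\tag{3}$$
*In particular, $\widehat\Sigma$ is the unique maximum likelihood estimate in $\mathcal C$.*

The idea is that a competitor must drop a true edge for each false edge it adds, and dropped edges force singular values of $\Sigma-\Sigma_*$ away from zero. This lets us split every competitor into a small perturbation on $E$ and a part with few nonzero entries. The second part may be arbitrarily large. It enters the likelihood through a bounded rational function, however, and we control that function by counting sign patterns of polynomials.

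### 3.3 Convergence

Define two penalty levels,
$$\bar\rho=C_0\Big(1+\frac pn\Big)\Big(1+\frac{p\lambda}\beta\Big),\qquad \rho^\dagger=\frac{C_0(p/\alpha)^{10}}{\beta^2}.$$
Our main result follows. All proofs are in the Appendix.

**Theorem 1.** *Under (2), with probability at least $1-\alpha$ the conclusion of Proposition 1 holds together with the following statements. They apply simultaneously to all sequences (1) with either step rule, $\Sigma_0=P_{\mathcal C}(S)$ and penalties $\rho_k\ge\bar\rho$.*

*(a) Every $\Sigma_k$ is positive definite, and $P_{\mathcal C}(\Sigma_k)$ is single-valued with graph $E$.*

*(b) If $\rho_k\to\infty$ and $\sum_k1/\rho_k=\infty$, then $\Sigma_k$ converges to the global maximum likelihood estimate $\widehat\Sigma$.*

*(c) If $\rho_k=\rho$ is fixed, then $\Sigma_k$ converges to a strict local minimizer $\Sigma_\rho$ of $h_\rho$, and*
$$\|\Sigma_k-\Sigma_\rho\|_F\le Cp\,(1-c/\rho)^k,\qquad\|\Sigma_\rho-\widehat\Sigma\|_F\le\beta\bar\rho/\rho .$$

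*(d) If $n\ge p$ and $\rho\ge\rho^\dagger$, then $\Sigma_\rho$ is the unique global minimizer of $h_\rho$. Moreover, with $\rho_0=0$ and $\rho_k=\rho$ for $k\ge1$, the iterates converge linearly to $\Sigma_\rho$ from every positive definite $\Sigma_0$.*

Parts (a) to (c) apply to singular $S$ without a ridge term. By (c), the algorithm computes $\widehat\Sigma$ to accuracy $\varepsilon$ in $O\{\bar\rho\,\varepsilon^{-1}\ln(p/\varepsilon)\}$ iterations. The restriction $n\ge p$ in (d) is forced, since otherwise $h_\rho(S+tI)\to-\infty$ as $t\downarrow0$.

Unlike the stationarity theorem of Xu and Lange, Theorem 1 makes assumptions on the data. The next proposition shows why such assumptions are needed. Its first part is a case of the result of Drton et al. (2019), and its second is a standard use of Fano's inequality.

**Proposition 2.** *(a) If $\nu\le0$, that is, if $n<\min\{p,K+1\}$, then almost surely $f$ is unbounded below on $\mathcal C$.*

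*(b) Let $p>4$, $K\le p/4$ and $\beta\le1/2$. For any estimator of the graph, there is a model with these parameters, $d=1$ and $\kappa=2$ under which it equals $E$ with probability at most $(n\beta^2+\ln2)/\ln(p/4)$.*

*(c) There is a nonsingular $S$ such that, for $K=1$ and any fixed $\rho\ge1$, all iterates started at $P_{\mathcal C}(S)$ select a different edge from the maximum likelihood estimate.*

## 4 Discussion

For sparse Gaussian models, we have strengthened the guarantee for the proximal distance algorithm from stationarity of limit points to convergence to the global optimum. For bounded degree, the signal condition has the optimal order for recovering the graph. The accompanying requirement $n\ge\min\{p,(1+\epsilon)K\}$ matches the existence threshold exactly when $K\ge p-1$, and within a factor $1+\epsilon$ otherwise.

Some questions remain. We assume that $K$ is correctly specified, and we have not optimized the powers of $d$ or the exponent in $\rho^\dagger$. Our penalties are also large. The theorem does not cover the diagonal start and the geometric schedule from $\rho=0.1$ used in the simulations of Xu and Lange. Since inequality (3) does not depend on the algorithm, it may help in analyzing other schedules and other methods.

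## A Appendix

### Conventions and tools

Write $C_0=\delta^{-4}$ and $\theta=\delta\beta$. In the proofs, $C$ and $c$ do not depend on $\delta$, which is finally chosen small in terms of $\kappa$. Condition (2) gives
$$d\theta\le\delta,\qquad d^3L\le\delta^2\nu\theta^2,\qquad d^{3/2}\lambda\le\delta\theta .\tag{4}$$
"With high probability" means with probability at least $1-e^{-5L}$. We use fewer than twenty such events and one further event of probability at least $1-\alpha/2$. We work on their intersection, which has probability at least $1-\alpha$.

Put $\Omega_*=\Sigma_*^{-1}$, $Z=S-\Sigma_*$ and $G=\Omega_*Z\Omega_*$. Let $\mathcal L$ be the space of symmetric matrices with graph contained in $E$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and $\Pi^\perp$ its complement.

Let $V_0$ be the set of all vertices if $n\ge p$, and the set of endpoints of edges of $E$ otherwise. In both cases $|V_0|\le2n$ and $K\le dn$. For any $V\supseteq V_0$, the matrices in $\mathcal L$ are block diagonal, with one block $V$ and singleton blocks elsewhere. We write $f_V$ for the loss on the block $V$.

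We use four published results. The first three concern fixed $W$ and $I$.

**(T1)** For symmetric $W$, with probability at least $1-2e^{-t}$,
$$|\langle Z,W\rangle|\le C\big(\|W\|_F\sqrt{t/n}+\|W\|\,t/n\big)$$
(Bernstein's inequality for Gaussian quadratic forms; Laurent and Massart, 2000).

**(T2)** With probability at least $1-4e^{-t}$, both $\|Z_{II}\|$ and $\|G_{II}\|$ are at most $C(\sqrt u+u)$, where $u=(|I|+t)/n$ (Davidson and Szarek, 2001).

**(T3)** If $2\le|I|\le n$ and $r=n-|I|+1$, then
$$\Pr\{\lambda_{\min}(S_{II})\le x^2/\kappa\}\le(enx/r)^r$$
(Chen and Dongarra, 2005; Halko et al., 2011, Proposition A.3).

**(T4)** Any $s\ge m$ real polynomials of degree at most $p$ in $m$ variables realize at most $(Cps/m)^m$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Pollack and Roy, 1993).

If $n\ge p$, then (T3) and $n/(n-p+1)\le p$ give, with probability at least $1-\alpha/2$,
$$\lambda_{\min}(S)\ge c(\alpha/p)^2.\tag{5}$$

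Finally, the Eckart–Young theorem gives $b(\Delta)=\min_R\{\|\Delta-R\|_F^2+\operatorname{rank}R\}$. Hence
$$b(\Delta+R)\le2b(\Delta)+2\|R\|_F^2,\qquad|b(\Delta+R)-b(\Delta)|\le\operatorname{rank}R .\tag{6}$$
If $\Sigma_c$ has spectrum in $[1/(2\kappa),2\kappa]$ and $x_i$ are the eigenvalues of $\Sigma_c\Sigma^{-1}$, comparison of singular values under congruence gives
$$\sum_i\min\{(x_i-1)^2,1\}\ge c\,b(\Sigma-\Sigma_c).\tag{7}$$

### Proof of Proposition 1

We first construct $\widehat\Sigma$, then exclude distant competitors, and finally exclude the rest.

Define $\mathcal HU=\Pi(\Omega_*U\Omega_*)$ on $\mathcal L$. Its spectrum lies in $[\kappa^{-2},\kappa^2]$. Put
$$U(\infty)=\mathcal H^{-1}\Pi G,\qquad U(t)=U(\infty)+e^{-t\mathcal H}\{\Pi Z-U(\infty)\},\qquad\Phi(t)=\Sigma_*+U(t).$$
Then $\Phi(0)=\Pi S$ and $\Phi'=\Pi G-\mathcal HU$, so $\Phi$ is a linearized gradient flow. For $i\notin V_0$ we have $\Phi(t)_{ii}=S_{ii}$.

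**Lemma 1.** *Each of the following holds with high probability.*

*(a) $\|Z\|_{\max}\le C\lambda$ and $\|S\|\le C(1+p/n)$.*

*(b) $\|G_{II}\|\le C(\sqrt u+u)$ for all nonempty $I$, where $u=\{|I|\ln(ep/|I|)+L\}/n$.*

*(c) $\|S_{VV}\|\le C(1+|V\setminus V_0|L/n)$ for all $V\supseteq V_0$.*

*(d) $|\operatorname{tr}(GA\Omega_*A)|\le Cd\lambda\|A\|_F^2$ for all $A\in\mathcal L$.*

*(e) $\|U(t)\|_{\max}\le C\lambda$ and $\|U(t)_{V_0V_0}\|_F^2\le C(1+K/n)$ for all $t\in[0,\infty]$.*

*Proof.* Parts (a) to (c) follow from (T1), (T2) and union bounds.

For (d) we decouple, as is done for masked covariance estimators by Levina and Vershynin (2012). Define $R_y:\mathcal L\to\mathbb R^p$ by $R_yA=Ay$. The quadratic form in (d) belongs to the operator
$$\mathcal Q=n^{-1}\sum_i\big(R_{Y_i}^*\Omega_*R_{Y_i}-\mathbb ER_{Y_i}^*\Omega_*R_{Y_i}\big),\qquad Y_i=\Omega_*X_i .$$
Use Jensen's inequality to replace the expectation by an independent copy $Y_i'$, and set $y_i,z_i=(Y_i\pm Y_i')/\sqrt2$. These vectors are independent $N(0,\Omega_*)$, and
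$$\mathbb E\|\mathcal Q\|^L\le\mathbb E\|2\mathcal X/n\|^L,\qquad\mathcal X=\sum_iR_{y_i}^*\Omega_*R_{z_i}.$$
Let $w=\max_l\sum_iz_{il}^2$. Rows of matrices in $\mathcal L$ have at most $d+1$ free entries. Summing row by row shows that $\sum_iR_{z_i}^*R_{z_i}$ and $\sum_iR_{z_i}R_{z_i}^*$ have norm at most $(d+1)w$. Likewise, $\mathbb ER_{y_i}^*R_{y_i}$ and $\mathbb ER_{y_i}R_{y_i}^*$ have norm at most $(d+1)\kappa$.

Given the $z_i$, the operator $\mathcal X$ is therefore centered Gaussian with
$$v:=\max\{\|\mathbb E\mathcal X^*\mathcal X\|,\|\mathbb E\mathcal X\mathcal X^*\|\}\le Cd^2w .$$
Its norm exceeds $t$ with probability at most $2p^2e^{-t^2/(2v)}$ (Tropp, 2012). Chi-squared tails give $(\mathbb Ew^{L/2})^{1/L}\le C\sqrt n$. Thus $(\mathbb E\|\mathcal Q\|^L)^{1/L}\le Cd\lambda$, and Markov's inequality proves (d).

For (e), each entry of $U'(t)$ has the form $\langle Z,W\rangle$ with $\|W\|_F\le Ce^{-ct}$. By (T1) and Minkowski's inequality, $|U(0)_{il}|+\int_0^\infty|U'(t)_{il}|\,dt$ has $L$th moment at most $(C\lambda)^L$. Markov's inequality and a union bound give the first claim.

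Next, divide the $K+|V_0|$ coordinates of $\mathcal L$ on $V_0$ into at most $3+K/n$ groups of size at most $n$. Applying (T1) on a $1/2$-net of the unit sphere shows that each group of coordinates of $Z$, and of $G$, has norm at most $C$. Since $\mathcal H$ respects the blocks, the second claim follows. ∎

On any block $V\supseteq V_0$ with $\|S_{VV}\|\le C$, and for $\|U\|\le1/(2\kappa)$, we have
$$\nabla f_V(\Sigma_*+U)=\Omega_*U\Omega_*-G+\Omega_*UG+GU\Omega_*+R,\qquad\|R\|_F\le C\|U\|\|U\|_F .\tag{8}$$
Indeed, with $\Omega=(\Sigma_*+U)^{-1}$, the gradient equals $\Omega U\Omega-(I-\Omega U)G(I-U\Omega)$.

**Lemma 2.** *There are constants $\mu>0$ and $0<r_0\le1/(4\kappa)$ such that the Hessian of $f|_{\mathcal L}$ has spectrum in $[\mu,C]$ on $\mathcal B=\{\Sigma\in\mathcal L:\|\Sigma-\Sigma_*\|\le r_0\}$. Also*
$$\|\Phi'(t)+\Pi\nabla f(\Phi(t))\|_F\le C\delta\theta\qquad(0\le t\le\infty).\tag{9}$$
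*The minimizer $\widehat\Sigma$ of $f$ on $\mathcal B$ satisfies $\|\widehat\Sigma-\Phi(\infty)\|_F\le C\delta\theta$, $\|\widehat\Sigma-\Sigma_*\|\le\theta$ and $\Pi\nabla f(\widehat\Sigma)=0$.*

*Proof.* At $\Sigma_*$ the Hessian form is $\operatorname{tr}(\Omega_*A\Omega_*A)+2\operatorname{tr}(GA\Omega_*A)$. By Lemma 1(d), it is at least $\|A\|_F^2/(2\kappa^2)$ on $\mathcal L$. On $\mathcal L$ the loss involves only $S_{V_0V_0}$ and the remaining diagonal entries of $S$, all of bounded norm. The restricted Hessian is therefore bounded near $\Sigma_*$ and changes by at most $C\|\Sigma-\Sigma_*\|$. This gives the first claim.

The matrix in (9) vanishes outside $V_0$. On $V_0$ we have $\|U(t)\|\le Cd\lambda$ and $\|U(t)\|_F\le C\sqrt d$. The map $U\mapsto\Pi(\Omega_*UG+GU\Omega_*)$ is self-adjoint on $\mathcal L$, so Lemma 1(d) bounds its norm by $Cd\lambda$. Hence (8) bounds the left side of (9) by $Cd^{3/2}\lambda\le C\delta\theta$.

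Strong convexity and (9) at $t=\infty$ give $\|\widehat\Sigma-\Phi(\infty)\|_F\le C\delta\theta$. Thus $\|\widehat\Sigma-\Sigma_*\|\le\theta$, and $\widehat\Sigma$ is interior to $\mathcal B$. ∎

It follows that $\widehat\Sigma$ has graph $E$, that $\widehat\Sigma_{ii}=S_{ii}$ outside $V_0$, and that $f_V(\widehat\Sigma)\le f_V(\Sigma_*)$ for all $V\supseteq V_0$.

Now consider a positive definite competitor $\Sigma\in\mathcal C$ with graph $T$. Let $j=|E\setminus T|$, so that $|T\setminus E|\le j$. Let $V$ be $V_0$ together with the endpoints of edges of $T$. Then $|V\setminus V_0|\le2j$. In Lemmas 3, 5 and 6, all matrices are restricted to this block.

**Lemma 3.** *Let $\Delta$ be $\Sigma-\Sigma_*$ or $\Sigma-\widehat\Sigma$, and put $b=b(\Delta)$. There is a vertex set $J$ and a decomposition $\Delta=A+B$ such that*
$$A\in\mathcal L,\qquad\|A\|\le2\delta,\qquad\|A\|_F^2\le2b,\qquad j+|J|\le Cd^2b/\theta^2 .$$
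*The matrix $B$ is supported on $J\times J$, and its number $m$ of nonzero entries satisfies $(j+m)L\le C\delta^2\nu b$. If $J\neq\emptyset$, then $b\ge\theta^2$.*

*Proof.* Call an entry of $\Delta$ large if its modulus is at least $\theta$. Entries on $E\setminus T$ are large. Call a vertex a hub if it meets more than $4d$ edges of $T\setminus E$. There are at most $j/(2d)$ hubs, and they meet at most $j/2$ edges of $E$.

Delete the rows and columns of the hubs. The remaining matrix has $N\ge j$ large entries and at most $6d$ nonzero entries per row. Select a large entry $(i,l)$, discard all large entries $(i',l')$ with $\Delta_{il'}\ne0$ or $\Delta_{i'l}\ne0$, and repeat. Each round discards at most $72d^2$ entries. The selected rows and columns form a diagonal submatrix with large diagonal entries. Passing to a submatrix does not increase singular values, so $b\ge N\theta^2/(72d^2)$.

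Let $J$ consist of the endpoints of edges of $T\setminus E$ and the indices of all large entries. Then
$$|J|\le2j+(d+1)j/(2d)+N\le4N .$$
Let $P$ be the coordinate projection onto $J$, and put $B=P\Delta P$ and $A=\Delta-B$. Then $A\in\mathcal L$ has no large entry, so $\|A\|\le(d+1)\theta\le2\delta$. Since $(I-P)\Delta=(I-P)A$ has norm at most one,
$$\|A\|_F^2\le2\|(I-P)\Delta\|_F^2=2b\{(I-P)\Delta\}\le2b .$$
Also $m\le(d+1)|J|+2j\le Cd^3b/\theta^2$, and (4) applies. A nonempty $J$ forces a large entry, which gives the last claim. ∎

In either case $\Sigma-B$ has spectrum in $[1/(2\kappa),2\kappa]$, so $B\succeq-2\kappa I$. Let $\mathcal S_m$ be the set of symmetric $p\times p$ matrices $B\succeq-2\kappa I$ with at most $m$ nonzero entries. Matrices on $V$ are extended by zero. Define
$$a=1/(4\kappa),\qquad\Psi(B)=B(I+aB)^{-1},\qquad G_1=\Omega_*U(\infty)\Omega_*-G .$$
On $\mathcal S_m$ we have $\|\Psi(B)\|\le4\kappa$ and $\|\Psi(B)\|_F^2\le Cb(B)$. The next lemma counts sign patterns in the manner of Goldberg and Jerrum (1995).

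**Lemma 4.** *(a) For $m\ge1$ and $0<\varepsilon\le1$, the set $\Psi(\mathcal S_m)$ can be partitioned into at most $(Cp/\varepsilon)^{Cm}$ sets of Frobenius diameter at most $\varepsilon$.*

*(b) With high probability, $|\langle G_1,\Psi(B)\rangle|\le C\lambda\sqrt m\,\|\Psi(B)\|_F$ for all $B\in\mathcal S_m$ and all $m$, where we require $mL\le n$ if $n<p$.*

*Proof.* Fix the support of $B$, in one of at most $(p^2+1)^m$ ways. The entries of $\Psi(B)$ are bounded ratios of polynomials of degree at most $p$ in at most $m$ variables, with positive denominator. Compare each entry with every point of a grid of mesh $\varepsilon/p$ covering its range. The outcomes are the signs of $O(p^3/\varepsilon)$ polynomials, and they determine $\Psi(B)$ within $\varepsilon$. Thus (T4) gives (a).

The same argument applies to $F=\Psi(B)/\|\Psi(B)\|_{\max}$ for $B\ne0$, once we also fix the position and sign of a largest entry. These normalized matrices therefore have a $1/p$-net of size $e^{CmL}$.

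For each net point, $\langle G_1,F\rangle=\langle Z,W\rangle$ with $W$ deterministic and $\|W\|_F\le C\|F\|_F$. Take $t=CmL$. If $mL\le n$, then (T1) gives the bound $C\|F\|_F\sqrt{t/n}$. If $n\ge p$, first remove from $W$ the eigenvalues of modulus above $\|W\|_F\sqrt{n/t}$. The removed part has nuclear norm at most $\|W\|_F\sqrt{t/n}$, and $\|Z\|\le C$. Applying (T1) to the rest gives the same bound.

Take a union bound over the nets and over $m$. The approximation error is at most $\|G_1\|_F/p\le C\lambda$. Since $\|F\|_F\ge1$, part (b) follows. ∎

Set $b_1=1+dpL/n$ if $n\ge p$, and $b_1=n/\nu$ otherwise. We treat distant competitors by the affinity and entropy method (Wong and Shen, 1995), after clipping their eigenvalues.

**Lemma 5.** *There is a constant $C_1$ such that, on a further event of high probability, every competitor with $b(\Sigma-\Sigma_*)\ge C_1b_1$ satisfies $f_V(\Sigma)-f_V(\Sigma_*)\ge c\,b(\Sigma-\Sigma_*)$.*

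*Proof.* **Clipping.** Define $M\ge2\kappa$ by $\ln M=CL$ if $n\ge p$, and by $\ln M=C(n+jL)/\nu$ otherwise. We claim that for every $T$, the spectrum of $S_{II}$ lies in $[1/M,M]$ for each connected component $I$ of $(V,T)$.

The upper bound follows from Lemma 1(c), and for $n\ge p$ the lower bound is (5). If $n<p$, enlarge $I$ to $K+1$ vertices and apply (T3) with $r=\nu$. The lower bound then fails with probability at most $e^{-20(j+1)L}$. There are at most $p^{4j}$ graphs with a given $j$, each with at most $p$ components, so the claim holds with high probability.

Let $\Sigma'$ be obtained by moving each eigenvalue of $\Sigma$ to the nearest point of $[1/M,M]$. Choose eigenvectors $u_i$ of $\Sigma$ that are each supported in one component, with eigenvalues $x_i$. Then
$$f_V(\Sigma)=\sum_i(\ln x_i+s_i/x_i),\qquad s_i=u_i^TSu_i\in[1/M,M].$$
Clipping moves $x_i$ toward $s_i$, so $f_V(\Sigma')\le f_V(\Sigma)$.

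If $r$ eigenvalues move, Weyl's inequality shows that both $\Sigma-\Sigma_*$ and $\Sigma'-\Sigma_*$ have at least $r$ singular values of size at least $1/(2\kappa)$. By (6), $b(\Sigma'-\Sigma_*)$ and $b(\Sigma-\Sigma_*)$ are comparable up to constants.

**Entropy.** Fix $T$ and a power of two $b\in[1,2p]$. Consider the deterministic family of competitors with graph $T$ and $b/2<b(\Sigma-\Sigma_*)\le b$, and assume it is nonempty. Let $\mathcal W$ be the set of their clipped inverses $(\Sigma')^{-1}$. Let $m$ be the largest count in Lemma 3 over this family, so that $(j+m)L\le C\delta^2\nu b$.

Write $\Sigma=\Sigma_*+A+B$, $\Omega_1=(\Sigma_*+A)^{-1}$ and $R=(4\kappa I+B)^{-1}=aI-a^2\Psi(B)\succ0$. Then
$$(4\kappa I+\Sigma)^{-1}=\Omega_1-\Omega_1(R+\Omega_1)^{-1}\Omega_1$$
is $C$-Lipschitz in $(A,\Psi(B))$ for the Frobenius norm. The clipped inverse is a $CM^2$-Lipschitz scalar function of this matrix. Scalar Lipschitz constants carry over to symmetric matrices in the Frobenius norm.

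The matrix $A$ lies in a ball of radius $\sqrt{2b}$ and dimension $K+|V|$. By a volume bound and Lemma 4(a), $\mathcal W$ contains $(2^{-\ell}/M)$-nets $\mathcal N_\ell$, for $\ell\ge0$, with
$$\ln|\mathcal N_\ell|\le C(\ell+1)\{(K+|V|)\ln(Mb)+m\ln(pM)\}.$$
If $n\ge p$, then $K+|V|\le2dp$ and both logarithms are at most $CL$. If $n<p$, then $K+|V|\le5n$, $\ln M\le C(b_1+\delta^2b)$ and $\ln(pM)\le CnL/\nu$. In both cases,
$$\ln|\mathcal N_\ell|\le(\ell+1)H,\qquad H=Cn(b_1+\sqrt b+\delta^2b)\ge n+(j+1)L .$$

**Deviation.** For a fixed $\Sigma''\succ0$, let $x_i$ be the eigenvalues of $\Sigma_*(\Sigma'')^{-1}$. The Gaussian affinity formula and (7) give
$$\mathbb E\exp\Big[-\frac n4\{f_V(\Sigma'')-f_V(\Sigma_*)\}\Big]=\prod_i\Big(\frac{2\sqrt{x_i}}{1+x_i}\Big)^{n/2}\le e^{-cn\,b(\Sigma''-\Sigma_*)}.$$
Outside probability $e^{-20H}$, we thus have $f_V(\Sigma'')-f_V(\Sigma_*)\ge cb-CH/n$ whenever $(\Sigma'')^{-1}\in\mathcal N_0$.

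Now chain each $W\in\mathcal W$ through its nearest points $W_\ell\in\mathcal N_\ell$. Apply (T1) to all possible links $W_{\ell+1}-W_\ell$ with $t=C(\ell+1)H$. Outside probability $e^{-20H}$,
$$|\langle Z,W-W_0\rangle|\le C\sum_\ell2^{-\ell}(\ell+1)H/n\le CH/n\qquad\text{for all }W\in\mathcal W.$$
Take $W=(\Sigma')^{-1}$ and $\Sigma''=W_0^{-1}$. We have $\|\Sigma''-\Sigma_*\|_F\le CM\sqrt b$. Convexity of the loss in the precision matrix gives
$$f_V(\Sigma')-f_V(\Sigma'')\ge\langle Z+\Sigma_*-\Sigma'',W-W_0\rangle\ge-CH/n-C\sqrt b .$$
Altogether,
$$f_V(\Sigma)-f_V(\Sigma_*)\ge cb-C(b_1+\sqrt b+\delta^2b).$$
This is at least $cb/2$ when $b\ge C_1b_1$ and $\delta$ is small. Since $H\ge(j+1)L$, a union bound over $T$ and $b$ finishes the proof. ∎

**Lemma 6.** *Fix a constant $C_2$. If $\delta$ is small enough, every competitor with $b=b(\Sigma-\widehat\Sigma)\le C_2b_1$ satisfies $f_V(\Sigma)-f_V(\widehat\Sigma)\ge cb$.*

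*Proof.* Split $\Sigma-\widehat\Sigma=A+B$ by Lemma 3, and let $P$ project onto $J$. If $n<p$, then $(j+m)L\le C\delta^2n$. In both cases, therefore, $\|S\|\le C$, $\|G\|\le C$ and $\|U(\infty)\|_F^2\le Cd$ on $V$, and Lemma 4(b) applies to $B$.

By Lemma 3 and (4), $|J|+d+1$ is at most $C\delta^2(n/L+p)$ if $n\ge p$, and at most $C\delta^2n/L$ otherwise. Since $s\ln(ep/s)\le2\min\{sL,\sqrt{sp}\}$, Lemma 1(b) yields
$$\max_{|I|\le|J|+d+1}\|G_{II}\|\le C\min\{\sqrt\delta,\ \lambda\sqrt{|J|+d}\}.\tag{10}$$
Put $\widehat G=\nabla f_V(\widehat\Sigma)$. Then $\|\widehat G+G\|\le C\delta$, so the bound $C\sqrt\delta$ in (10) also holds for $\widehat G$. Working row by row gives, for any matrix $X$,
$$\|UXP\|_F\le\|U\|_F\max_{|I|\le|J|+d+1}\|X_{II}\|\qquad(U\in\mathcal L).\tag{11}$$

Let $\Sigma_1=\widehat\Sigma+A$, and let $\Omega,\widehat\Omega,\Omega_1$ be the inverses of $\Sigma,\widehat\Sigma,\Sigma_1$. Define
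$$D=\sum_i(x_i-1-\ln x_i),\qquad\Gamma=\Sigma_1(\Omega_1-\Omega)\Sigma_1=B-B\Omega B,$$
where $x_i$ are the eigenvalues of $\widehat\Sigma\Omega$. Then $\Gamma=P\Gamma P$, and $D\ge cb$ by (7).

Separate the eigenvalues $x_i\le2$ from the others. This writes $\Omega-\widehat\Omega$ as a matrix of Frobenius norm at most $C\sqrt D$ plus one of nuclear norm at most $CD$. The same is true of $\Gamma$, because $\|\Omega_1-\widehat\Omega\|_F\le C\sqrt b$. Hence
$$|\langle X,\Gamma\rangle|\le C\big(\|X\|_F\sqrt D+\|X\|D\big)\qquad\text{for every }X.\tag{12}$$

We have the exact identities
$$f_V(\Sigma)-f_V(\widehat\Sigma)=D+\langle\widehat G,\widehat\Sigma(\widehat\Omega-\Omega)\widehat\Sigma\rangle,$$
$$\widehat\Sigma(\widehat\Omega-\Omega)\widehat\Sigma=A-A\Omega_1A+(I-A\Omega_1)\Gamma(I-\Omega_1A).$$
Moreover $\Gamma(I+\Omega_1B)=B$. With $\Psi=\Psi(B)$, this implies $\Gamma=\Psi+\Gamma(aI-\Omega_1)\Psi$. Since $\langle\widehat G,A\rangle=0$, we obtain
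$$\begin{aligned}f_V(\Sigma)-f_V(\widehat\Sigma)-D={}&-\langle\widehat G,A\Omega_1A\rangle-2\langle\Omega_1A\widehat GP,\Gamma\rangle+\langle\Omega_1A\widehat GA\Omega_1,\Gamma\rangle\\&+\langle(aI-\Omega_1)\Psi P\widehat GP,\Gamma\rangle+\langle\widehat G,\Psi\rangle .\end{aligned}$$

The first term differs from $\operatorname{tr}(GA\Omega_*A)$ by at most $C\delta\|A\|_F^2$. By Lemma 1(d), its modulus is at most $C\delta b$.

For the next three terms, recall that $\|A\|\le2\delta$ and $\|\Psi\|\le C$, and that $\|A\|_F$ and $\|\Psi\|_F$ are at most $C\sqrt b$ by Lemma 3 and (6). By (10) and (11), each matrix paired with $\Gamma$ has Frobenius norm at most $C\sqrt{\delta b}$ and operator norm at most $C\sqrt\delta$. By (12), these terms have modulus at most $C\sqrt\delta D$.

The last term vanishes if $J$ is empty, so assume $b\ge\theta^2$. With $U=U(\infty)$, expansion (8) and Lemma 2 give
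$$\widehat G=G_1+\Omega_*UG+GU\Omega_*+R,\qquad\|R\|_F\le C\delta\theta\le C\delta\sqrt b .$$
By (10), (11), Lemma 3 and (4),
$$\|UGP\|_F^2\le Cd\lambda^2(|J|+d)\le Cd^3\lambda^2b/\theta^2\le C\delta^2b .$$
Lemma 4(b) gives $|\langle G_1,\Psi\rangle|\le C\lambda\sqrt{mb}\le C\delta b$. Since $\Psi=P\Psi P$, we conclude that $|\langle\widehat G,\Psi\rangle|\le C\delta b$. Therefore $f_V(\Sigma)-f_V(\widehat\Sigma)\ge(1-C\sqrt\delta)D\ge cb$. ∎

We can now prove (3). On the block $V$, let $b_*=b(\Sigma-\Sigma_*)$. Lemmas 1 to 3 give
$$\|\widehat\Sigma-\Sigma_*\|_F^2\le C(1+K/n+jL/n)\le C(b_1+b_*).$$
By (6), $b(\Sigma-\widehat\Sigma)\le C(b_1+b_*)$. If $b_*\ge C_1b_1$, use Lemma 5 and $f_V(\widehat\Sigma)\le f_V(\Sigma_*)$. Otherwise use Lemma 6. Either way, (3) holds on $V$.

On a singleton block $i\notin V$, put $s=S_{ii}=\widehat\Sigma_{ii}$ and $x=\Sigma_{ii}$. The excess loss is $\ln(x/s)+s/x-1\ge c\min\{(x-s)^2,1\}$. Both $f$ and $b$ are additive over blocks, so (3) follows. ∎

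### Proof of Theorem 1

We return to $p\times p$ matrices. If $\|\Sigma-\Sigma_*\|_{\max}<\beta/2$, then $P_{\mathcal C}(\Sigma)=\Pi\Sigma$ has graph $E$, and $h_\rho$ agrees at $\Sigma$ with the smooth function
$$\tilde h_\rho(\Sigma)=f(\Sigma)+\frac\rho2\|\Pi^\perp\Sigma\|_F^2 .$$

**Lemma 7.** *Suppose that all matrices on the segment $[\Sigma_k,\Sigma_k+v_k]$ are positive definite and differ from $\Sigma_*$ by less than $\beta/2$ in each entry. Suppose that $\mathcal F_k$, and the Hessian of $f$ along the segment, have norm at most $\Lambda\le\rho_k/2$. Then either step rule gives*
$$\Sigma_{k+1}=\Sigma_k-\frac{g_k}{\rho_k}+\xi_k,\qquad\|\xi_k\|_F\le\frac{2\Lambda\|g_k\|_F}{\rho_k^2},$$
*and $h_{\rho_k}$ decreases by at least $\|g_k\|_F^2/(9\rho_k)$.*

*Proof.* Drop the subscripts and let $\varphi(\eta)=h_\rho(\Sigma+\eta v)$. Then $\varphi'(0)\le-\rho\|v\|_F^2$ and $\varphi''\le(\rho+\Lambda)\|v\|_F^2$. Since $\|v\|_F\ge2\|g\|_F/(3\rho)$,
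$$\varphi(0)-\varphi(1)\ge\rho\|v\|_F^2/4\ge\|g\|_F^2/(9\rho).$$
For $v\ne0$, step-halving therefore takes $\eta=1$. Exact line search does at least as well, and takes $\eta\ge\rho/(\rho+\Lambda)\geq1-\Lambda/\rho$. The bound on $\xi$ follows from $\|v\|_F\le\|g\|_F/\rho$ and $\|v+g/\rho\|_F\le\Lambda\|g\|_F/\rho^2$. ∎

**Part (a).** On the set $\|\Sigma-\Sigma_*\|\le1/(2\kappa)$, a number $\Lambda=C(1+p/n)\ge1$ bounds the operator $U\mapsto\Sigma^{-1}U\Sigma^{-1}$, the Hessian of $f$, and the Lipschitz constant of that Hessian. Within Frobenius distance $3\theta$ of the path $\Phi$, we have
$$\|\nabla f(\Sigma)\|_F\le C\|\Sigma-S\|_F\le\gamma:=C(p\lambda+\beta).$$
Enlarge $\gamma$ so that it also bounds $\beta$, $\|Z\|_F$ and $\|\Phi''(t)\|_F$. The definition of $\bar\rho$ gives
$$\Lambda\gamma/\bar\rho\le C\delta^3\theta .\tag{13}$$
Put $\Theta_k=\Pi\Sigma_k$, $N_k=\Pi^\perp\Sigma_k$ and $t_k=\sum_{i<k}1/\rho_i$. We show by induction that
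$$\|\Theta_k-\Phi(t_k)\|_F\le\theta,\qquad\|N_k\|_F\le\delta\theta/\Lambda .\tag{14}$$
This holds initially because $P_{\mathcal C}(S)=\Pi S=\Phi(0)$.

Given (14), we have $\|v_k\|_F\le\|g_k\|_F/\rho_k\le\gamma/\rho_k+\|N_k\|_F\le\theta$. The search segment thus lies within $3\theta$ of $\Phi(t_k)$. Since $\|U(t)\|\le Cd\lambda\le\theta$, Lemma 7 applies and gives $\Sigma_{k+1}=\Theta_k-\nabla f(\Sigma_k)/\rho_k+\xi_k$. Taking components and using (13),
$$\|N_{k+1}\|_F\le2\gamma/\rho_k,\qquad\Theta_{k+1}=\Theta_k-\rho_k^{-1}\{\Pi\nabla f(\Theta_k)+\zeta_k\},\tag{15}$$
where
$$\|\zeta_k\|_F\le3\Lambda(\|N_k\|_F+\gamma/\rho_k)\le C\delta\theta .$$
The first bound in (15) and (13) preserve the second inequality in (14).

By (9), (13) and Taylor's theorem, $\Phi(t_k)$ obeys the same recursion as $\Theta_k$, with $\zeta_k$ replaced by another error of norm at most $C\delta\theta$. By Lemma 2, the map $\Theta\mapsto\Theta-\rho_k^{-1}\Pi\nabla f(\Theta)$ is $(1-\mu/\rho_k)$-Lipschitz on $\mathcal B$. Hence
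$$\|\Theta_{k+1}-\Phi(t_{k+1})\|_F\le(1-\mu/\rho_k)\theta+C\delta\theta/\rho_k\le\theta .$$
This proves (14), and with it (a).

**Part (b).** The same map fixes $\widehat\Sigma$, so
$$\|\Theta_{k+1}-\widehat\Sigma\|_F\le(1-\mu/\rho_k)\|\Theta_k-\widehat\Sigma\|_F+\|\zeta_k\|_F/\rho_k .$$
When $\sum_k1/\rho_k=\infty$, it follows that
$$\limsup_k\|\Theta_k-\widehat\Sigma\|_F\le\mu^{-1}\limsup_k\|\zeta_k\|_F .\tag{16}$$
If also $\rho_k\to\infty$, then (15) gives $N_k\to0$ and $\zeta_k\to0$. Thus $\Sigma_k\to\widehat\Sigma$.

**Part (c).** The iterates remain in a compact subset of the interior of the convex set
$$\mathcal T=\{\Sigma:\ \Pi\Sigma\in\mathcal B,\ \|\Pi^\perp\Sigma\|_F\le\mu/(2\Lambda)\}.$$
We may assume $\mu/(2\Lambda)\le1/(4\kappa)$. For $U\in\mathcal L$ and $N\perp\mathcal L$, the Hessian form of $\tilde h_\rho$ on $\mathcal T$ in the direction $U+N$ is at least
$$\frac\mu2\|U\|_F^2-2\Lambda\|U\|_F\|N\|_F+(\rho-\Lambda)\|N\|_F^2\ge\frac\mu4\|U+N\|_F^2 .$$
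Here we used $\bar\rho\ge C_0(1+p/n)^2$.

Lemma 7 forces $g_k=\nabla\tilde h_\rho(\Sigma_k)\to0$. The iterates therefore converge to the unique minimizer $\Sigma_\rho$ of $\tilde h_\rho$ on $\mathcal T$, near which $h_\rho=\tilde h_\rho$.

Strong convexity gives $h_\rho(\Sigma_k)-h_\rho(\Sigma_\rho)\le2\|g_k\|_F^2/\mu$. By Lemma 7, this gap contracts by the factor $1-\mu/(18\rho)$ at each step. The gap is at least $\mu\|\Sigma_k-\Sigma_\rho\|_F^2/8$, and $\|g_0\|_F\le\gamma\le Cp$. The stated rate follows. Finally, (13), (15) and (16) give $\|\Sigma_\rho-\widehat\Sigma\|_F\le C\Lambda\gamma/\rho\le\beta\bar\rho/\rho$.

**Part (d).** Let $n\ge p$ and $q=p/\alpha$. Then $\Lambda\le C$ and $\rho^\dagger\ge\bar\rho$. By (5), $f(\widehat\Sigma)-f(S)\le CpL$.

Take any $\Sigma$ with $h_\rho(\Sigma)\le f(\widehat\Sigma)$. Let $\Theta\in P_{\mathcal C}(\Sigma)$ and $r=\|\Sigma-\Theta\|_F$. We have $f(\Sigma)-f(S)=\sum_i(x_i-1-\ln x_i)$, where the $x_i$ are the eigenvalues of $\Sigma^{-1}S$. Each summand is at least $\max\{0,x_i/2-1\}$, so
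$$\rho r^2\le CpL,\qquad\operatorname{tr}(\Sigma^{-1}S)\le CpL,\qquad\|\Sigma^{-1}\|\le Cq^3L .$$
For $\rho\ge\rho^\dagger$ these bounds imply $r\|\Sigma^{-1}\|\le1/2$ and $r\le C\delta^2\beta$. Every matrix on $[\Sigma,\Theta]$ thus dominates $\Sigma/2$, and on this segment
$$\|\nabla f\|_F\le C\|\Sigma^{-1}\|\{p+\operatorname{tr}(\Sigma^{-1}S)\}\le Cq^5 .$$
Consequently,
$$f(\Theta)\le h_\rho(\Sigma)+Cq^5r-\rho r^2/2\le f(\widehat\Sigma)+Cq^{10}/\rho\le f(\widehat\Sigma)+C\delta^4\beta^2 .$$
Proposition 1 now gives $\|\Theta-\widehat\Sigma\|_F\le C\delta^2\beta$, and the same bound holds for $\Sigma$. Hence $\Sigma\in\mathcal T$ and $h_\rho(\Sigma)=\tilde h_\rho(\Sigma)$. Since $h_\rho(\Sigma_\rho)\le\tilde h_\rho(\widehat\Sigma)=f(\widehat\Sigma)$, the matrix $\Sigma_\rho$ is the unique global minimizer.

Now start from any $\Sigma_0\succ0$ with $\rho_0=0$. Then $v_0=S-\Sigma_0$. As $S$ uniquely minimizes $f$, both step rules give $\Sigma_1=S$. Next, $g_1=\rho\Pi^\perp S$ and $\|\mathcal F_1\|\le Cq^4$, so
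$$\|v_1+\Pi^\perp S\|_F\le Cq^4\gamma/\rho\le C\delta^4\beta^2q^{-5}.$$
The search segment lies within this distance of $[S,\Pi S]$. On it, the smallest eigenvalue is therefore at least $cq^{-2}$, the entries differ from those of $\Sigma_*$ by less than $\beta/2$, and the Hessian has norm at most $Cq^6$. Lemma 7 with this bound gives
$$\|\Sigma_2-\Pi S\|_F\le Cq^6\gamma/\rho\le C\delta^4\beta^2 .$$
Thus (14) holds with the clock restarted at $\Sigma_2$, and the arguments for (a) and (c) apply. ∎

### Proof of Proposition 2

(a) Here $n<p$ and $n\le K$. Almost surely there are coefficients $a_1,\dots,a_n$ with $X_{i,n+1}=\sum_{l\le n}a_lX_{il}$ for all $i$. Let all variables except number $n+1$ be independent standard normal. Let variable $n+1$ be this linear combination plus independent noise of variance $t$. The resulting covariance lies in $\mathcal C$, and its loss is $\ln t$ plus a constant.

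(b) Take a unit diagonal and $K-1$ disjoint edges of weight $\beta$. Place the last edge uniformly at random on one of at least $p/4$ further disjoint pairs. For each choice, the Kullback–Leibler divergence of the sample from the model without that edge is $-\frac n2\ln(1-\beta^2)\le n\beta^2$. Fano's inequality gives the claim.

(c) Let $S$ be block diagonal with blocks
$$S_1=\begin{pmatrix}4&1\\1&4\end{pmatrix},\qquad S_2=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$
Relative to the diagonal fit, an edge with sample correlation $r$ changes the loss by $\ln(1-r^2)$. The maximum likelihood estimate therefore uses $\{3,4\}$, whereas $P_{\mathcal C}(S)$ uses $\{1,2\}$.

Suppose that an iterate is block diagonal with first block $S_1$ and selects $\{1,2\}$. Then update (1) changes only its second block. If the new $(3,4)$ entry had modulus at least one, the objective would be at least $f(S)+\rho$. This exceeds the initial value $f(S)+\ln(4/3)$, contradicting descent. By induction, every iterate selects $\{1,2\}$. ∎
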